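# Nearly Tight Bounds for Testing Unateness and Juntas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the adaptive query complexity of testing whether a Boolean function of \(n\) variables is unate or \(\varepsilon\)-far from unate is \((n/\varepsilon)^{2/3}+\sqrt n/\varepsilon\), up to a factor \(O(\log^2 n)\). This holds for all \(\varepsilon\) between \(2^{-\sqrt n/10}\) and a small constant, and improves both the known upper bounds and the known lower bound. We also show that for \(2^{-m/4}\le\varepsilon\le 1/128\), the complexity of testing dependence on at most \(m\) out of \(n\) variables is \(m+\min\{m,n-m\}/\varepsilon\), up to a factor \(O(\log^3 m)\). Both testers use one elementary procedure for finding neighboring inputs with different values.

**Keywords**

Property testing, Boolean functions, unateness, juntas, influence of variables, adaptive algorithms.

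## 1 Introduction

Property testing originates in the work of Rubinfeld and Sudan [RS96] and of Goldreich, Goldwasser and Ron [GGR98]. A tester has oracle access to a function, and has to decide whether the function has a given property or must be changed on an \(\varepsilon\)-fraction of its domain to acquire it. The basic question about a property is how many queries this takes, in terms of both the size of the function and \(\varepsilon\).

In this paper we consider two properties that are defined by the values of a function on *twins*, that is, on pairs of inputs that differ in one bit. The first is dependence on at most \(m\) out of \(n\) variables. Such functions are called juntas, and their testing was initiated by Fischer et al. [FKR+02]. Chockler and Gutfreund [CG04] treated \(m\) as an arbitrary function of \(n\), with \(m=n-1\) as their first example. They proved an \(\Omega(m)\) lower bound by showing that on a random function a tester learns nothing except from twins. Blais [Bla09] gave a tester with \(O(m\log m+m/\varepsilon)\) queries, and Sağlam [Sag18] showed that it is optimal when \(\varepsilon\) is constant and \(n\) is much larger than \(m\).

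The second property is unateness: the function is either non-decreasing or non-increasing in each variable. Its testing was introduced by Goldreich et al. [GGL+00], together with that of monotonicity. Baleshzar et al. [BCP+17] gave a tester with \(O(n/\varepsilon)\) queries, which works for real-valued functions. For Boolean functions, Chen, Waingarten and Xie proved a lower bound of \(\tilde\Omega(n^{2/3})\) [CWX17a] and an upper bound of \(\tilde O(n^{3/4}/\varepsilon^2)\) [CWX17b]. Chen and Waingarten [CW19] then reached \(\tilde O(n^{2/3}/\varepsilon^2)\), with a proof of nearly fifty pages.

We show that unateness of Boolean functions can be tested, with one-sided error, using
\[
O\Big(\big((n/\varepsilon)^{2/3}+\sqrt n/\varepsilon\big)\log^2 n\Big)
\]
queries. We also show that \(\Omega((n/\varepsilon)^{2/3}+\sqrt n/\varepsilon)\) queries are necessary, even with two-sided error, when \(\varepsilon\) lies between \(2^{-\sqrt n/10}\) and a small constant. For example, at \(\varepsilon=n^{-1/3}\) the earlier bounds were \(\tilde\Omega(n^{2/3})\) and \(O(n^{4/3})\), and the answer is \(\tilde\Theta(n^{8/9})\). For constant \(\varepsilon\) we remove the logarithmic loss from the lower bound. The tester also works for functions with \(r\) distinct real values, with \(r\sqrt n/\varepsilon\) in place of \(\sqrt n/\varepsilon\).

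For juntas, let \(d=\min\{m,n-m\}\). We give a tester with \(O((m+d/\varepsilon)\log^2 m)\) queries, and a lower bound of \(\Omega(m+d/(\varepsilon\log 2d))\) for \(2^{-m/4}\le\varepsilon\le1/128\). In particular, the case \(m=n-1\) costs \(O((n+1/\varepsilon)\log^2 n)\) queries. At \(\varepsilon=1/n\) this is nearly linear, whereas non-adaptive testers need \(\Omega(n^2/\log n)\) queries [Bla08].

The common tool is Lemma 3.1. Comparing a random point with all its twins takes \(n\) queries. The lemma finds each pair of twins with different values with the same probability, up to a constant factor, but pays essentially only for the pairs whose values differ.

Several ingredients come from earlier work. The idea of a point whose value persists under random flips is due to Khot, Minzer and Safra [KMS18]. It was combined with binary search in [CWX17b, CS19]. The closest work is [CW19]. It removes influential variables from a random set before looking for a birthday collision, and it has a subroutine that reuses highly sensitive points to find most members of a set of influential variables. We have not seen that subroutine applied to juntas. What is new in Lemma 3.1 is a guarantee for *every* pair of twins with different values, with no persistence assumption. Our hard functions for unateness are a diluted variant of those of [CWX17a], which build on [Tal96, BB16], and the union bound over the tester's decision tree also comes from [CWX17a]. The reduction from support size in Section 6 follows an idea of Ron and Tsur [RT13].

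## 2 Preliminaries

### 2.1 Definitions and Notations

We consider functions \(f:\{0,1\}^n\to\mathbb R\) with \(n\ge2\). Such a function is Boolean if its values lie in \(\{0,1\}\). For \(0<\varepsilon<1\), we say that \(f\) is \(\varepsilon\)-far from a property if it differs from every function with the property on at least \(\varepsilon2^n\) points.

**Definition 2.1** An \((\varepsilon,q)\)-test for a property is a randomized algorithm that makes at most \(q\) adaptive queries to \(f\). With probability at least \(2/3\), it accepts if \(f\) has the property and rejects if \(f\) is \(\varepsilon\)-far from it. It has *one-sided error* if it never rejects a function with the property.

For \(R\subseteq[n]\), let \(x^R\) be \(x\) with the bits in \(R\) flipped. The point \(x^i=x^{\{i\}}\) is the \(i\)-twin of \(x\), and \(\{x,x^i\}\) is an *edge of direction \(i\)*. The edge is *sensitive* if \(f(x)\ne f(x^i)\). A sensitive edge is *increasing* (has sign \(+\)) if the larger value is at the endpoint whose \(i\)-th bit is 1. Otherwise it is *decreasing* (has sign \(-\)).

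**Definition 2.2** A function is *\(m\)-dependent* if at most \(m\) directions contain sensitive edges. It is *monotone* if it has no decreasing edge. It is *unate* if no direction contains edges of both signs.

Thresholding preserves these properties. Hence the distance of a Boolean function from them is the same whether we compare it with Boolean or with real-valued functions.

The *influence* \(I_i\) is the fraction of the \(2^{n-1}\) edges of direction \(i\) that are sensitive, and \(I(S)=\sum_{i\in S}I_i\). Flipping the bits of a fixed set \(R\) one at a time shows that for a uniform \(x\),
\[
\Pr[f(x^R)\ne f(x)]\le I(R). \tag{1}
\]

A *\(p\)-random subset* of \(S\) contains each element of \(S\) independently with probability \(p\). We write \(\|\cdot\|\) for the Euclidean norm of a vector and for the Frobenius norm of a matrix. Logarithms are to base 2. We use the second moment inequality \(\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb E[Y^2]\) for \(Y\ge0\).

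### 2.2 Known results

The following inequality is due to [KMS18], and was sharpened in [PRW20]. The real-valued form follows from [BKR20, Theorem 1.2] and \(\sqrt a+\sqrt b\le\sqrt{2(a+b)}\).

**Theorem 2.3** There is a constant \(c_0>0\) with the following property. Let \(f\) be \(\varepsilon\)-far from monotone. Assign each decreasing edge arbitrarily to one of its endpoints, and let \(\deg(x)\) be the number of edges assigned to \(x\). Then \(\sum_x\sqrt{\deg(x)}\ge c_0\varepsilon2^n\).

The next two results are used only in Section 6.

**Theorem 2.4** For Boolean functions and \(2\le m<n\), there is a test for \(m\)-dependence with one-sided error and \(O(m\log m+m/\varepsilon)\) queries [Bla09]. For \(\varepsilon\le1/128\), every test makes \(\Omega(m)\) queries [CG04].

**Theorem 2.5** ([VV11, WY19]; see [BFH21] for this formulation) Let \(d\) be sufficiently large, and consider distributions on \([d]\) whose non-zero probabilities are all at least \(1/d\). Distinguishing support size at most \(5d/8\) from support size at least \(7d/8\), with probability \(2/3\), requires \(\Omega(d/\log d)\) samples.

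## 3 Finding twins

In this section we describe the procedures used by both testers. A binary search from \(x\) finds a sensitive edge \(\{x,x^i\}\) if the other bits that it flips disturb neither endpoint. We let each point measure how many flips it tolerates, and search at that scale. The less tolerant endpoint of an edge then uses a scale that suits both endpoints. Intolerant points are expensive, but by (1) they are correspondingly rare.

Let \(L=\lceil\log n\rceil+2\), \(S\subseteq[n]\) and \(0\le j\le L\).

**Search\((x,S,j)\).**

1. Let \(G\) be a \(2^{-j}\)-random subset of \(S\).
2. Repeat \(L-j\) times: choose a uniformly random subset \(H\) of \(G\). Replace \(G\) by \(H\) if \(f(x^H)\ne f(x)\), and by \(G\setminus H\) otherwise.
3. If \(G=\{i\}\) for some \(i\), and \(f(x^i)\ne f(x)\), report the edge \(\{x,x^i\}\).

**Twins\((S)\).**

1. Choose a uniform point \(x\), called the *center*.
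2. For \(k=1,\dots,L\), choose independently a \(2^{-k}\)-random subset \(R_k\) of \(S\). Let \(J\) be the largest \(k\) with \(f(x^{R_k})\ne f(x)\), or 0 if there is none.
3. Run Search\((x,S,J)\) independently \(2^J\) times.

Every reported edge is sensitive, contains the center, and has its direction in \(S\). Let \(\beta=1/102\).

**Lemma 3.1** For every \(f\) and \(S\), Twins\((S)\) makes \(O(\log n+I(S)\log^2n)\) queries in expectation. It reports each sensitive edge with direction in \(S\) with probability at least \(\beta2^{1-n}\).

**Proof:** The number of queries is at most \((L+1)(1+2^J)\). By (1),
\[
\mathbb E[2^J]\le1+\sum_{k=1}^L2^k\Pr[f(x^{R_k})\ne f(x)]\le 1+\sum_{k=1}^L2^k\,\mathbb E[I(R_k)]=1+L\cdot I(S).
\]
This proves the first statement.

For a point \(z\), let \(q_k(z)=\Pr[f(z^{R_k})\ne f(z)]\). Let \(\lambda(z)\) be the least \(j\in\{0,\dots,L\}\) such that \(\sum_{k=j+1}^Lq_k(z)\le1/16\). Fix a sensitive edge \(\{x,y\}\) of direction \(i\in S\), named so that \(\lambda(x)\ge\lambda(y)\). The center is \(x\) with probability \(2^{-n}\), and we condition on this event.

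If \(\lambda(x)>0\), then \(\sum_{k\ge\lambda(x)}q_k(x)>1/16\), and so
\[
\Pr[J\ge\lambda(x)]\ge1-e^{-1/16}\ge1/17.
\]
The same bound is trivial if \(\lambda(x)=0\).

Now fix \(j\ge\lambda(x)\). We claim that Search\((x,S,j)\) reports \(\{x,y\}\) with probability at least \(2^{-j-1}\). Generate its random choices by giving each element of \(S\) an independent uniform string of \(L\) bits. Initially \(G\) consists of the elements whose strings begin with \(j\) zeros. In step \(k=j+1,\dots,L\), the set \(H\) consists of the elements of \(G\) whose \(k\)-th bit is 1. With probability \(2^{-j}\) the string of \(i\) begins with \(j\) zeros. Condition on any such string.

Let \(H_k\) be the set of elements other than \(i\) whose first \(k-1\) bits agree with those of \(i\) and whose \(k\)-th bit is 1. This set is distributed as \(R_k\) conditioned on \(i\notin R_k\), which is an event of probability at least \(1/2\). Hence, except with probability \(2\sum_{k>j}(q_k(x)+q_k(y))\le1/4\), we have
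\[
f(x^{H_k})=f(x)\quad\text{and}\quad f(y^{H_k})=f(y)\qquad\text{for all }k>j.
\]
Also, except with probability \(n2^{-L}\le1/4\), no other element has the same string as \(i\).

Suppose that both events hold. We show by induction that after step \(k\), the set \(G\) consists of the elements that agree with \(i\) on the first \(k\) bits. If the \(k\)-th bit of \(i\) is 0, then the query in step \(k\) is \(x^{H_k}\), its value is \(f(x)\), and we keep \(G\setminus H\). If the bit is 1, then the query is \(y^{H_k}\), its value is \(f(y)\ne f(x)\), and we keep \(H\). Thus the search ends with \(G=\{i\}\), which proves the claim.

One of the \(2^j\) searches therefore succeeds with probability at least \(1-e^{-1/2}>1/3\). In total, the edge is reported with probability at least \(2^{-n}/51=\beta2^{1-n}\). \(\square\)

The next procedure stops paying for a direction once it has been found.

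**Collect\((S,T)\).** Let \(S_1=S\). For \(t=1,\dots,T\), run Twins\((S_t)\), and obtain \(S_{t+1}\) by removing from \(S_t\) the directions of the reported edges.

Collect reports at most one edge in each direction. Its \(T\) centers are independent uniform points, whatever the set \(S\) is.

**Lemma 3.2** For every \(f\), the following hold for Collect\((S,T)\).

1. It makes \(O(T\log n+|S|\log^2n)\) queries in expectation.
2. For \(i\in S\), the probability that it reports no edge of direction \(i\) is at most \(e^{-\beta TI_i}\).
3. It reports each sensitive edge of direction \(i\in S\) with probability at least \(\frac\beta2\,2^{1-n}\min\{T,1/I_i\}\).

**Proof:** Condition on the rounds before round \(t\), and let \(i\in S_t\). By Lemma 3.1, \(i\) is removed in round \(t\) with probability at least \(\beta I_i\). This gives the second statement. Since at most \(|S|\) directions are ever removed, it also gives \(\beta\sum_t\mathbb E[I(S_t)]\le|S|\). The first statement now follows from Lemma 3.1.

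On the other hand, \(i\) is removed only if the center lies on a sensitive edge of direction \(i\). So \(\Pr[i\in S_t]\ge(1-I_i)^{t-1}\), and a given sensitive edge of direction \(i\) is reported with probability at least
\[
\beta2^{1-n}\sum_{t=1}^T(1-I_i)^{t-1}\ \ge\ \beta2^{1-n}\,\frac{1-e^{-TI_i}}{I_i}\ \ge\ \frac\beta2\,2^{1-n}\min\{T,1/I_i\}.\qquad\square
\]

## 4 The upper bound for unateness

In this section we construct the unateness tester. We first put Theorem 2.3 in a dual form that treats both signs together.

**Lemma 4.1** Let \(f\) be \(\varepsilon\)-far from unate. Then the sensitive edges can be given non-negative weights such that:

1. At every point, the squares of the weights of the incident edges sum to at most 1.
2. In each direction \(i\), the increasing edges and the decreasing edges have the same total weight \(h_i2^{n-1}\), and \(\sum_ih_i\ge c_0\varepsilon/2\).

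**Proof:** A *selection* chooses a sign for every direction, and one endpoint of every sensitive edge that has the sign chosen for its direction. We represent it by vectors \(a_x\in\{0,1\}^n\), where \(a_x(i)=1\) if \(x\) is the chosen endpoint of \(\{x,x^i\}\). By negating some of the variables, we turn the edges of the chosen signs into the decreasing edges of a function that is \(\varepsilon\)-far from monotone. So by Theorem 2.3, every selection satisfies \(\sum_x\|a_x\|\ge c_0\varepsilon2^n\).

Let \(a\) be the mean of a probability distribution over selections. In each direction, take a sign that is chosen with probability at least \(1/2\). For each edge of that sign, take an endpoint that is chosen with probability at least \(1/4\). This gives a selection \(a'\) with \(a\ge a'/4\) in every coordinate. Therefore \(\sum_x\|a_x\|\ge c_0\varepsilon2^n/4\).

The sum \(\sum_x\|a_x\|\) is the maximum of \(\sum_x\langle a_x,v_x\rangle\) over the compact convex set of families of non-negative vectors with \(\|v_x\|\le1\). By the minimax theorem, there is one such family \(v\) for which \(\sum_x\langle a_x,v_x\rangle\ge c_0\varepsilon2^n/4\) holds for every selection \(a\).

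Give the sensitive edge \(\{x,x^i\}\) the weight \(\min\{v_x(i),v_{x^i}(i)\}\). The first condition holds. Consider the selection that chooses the sign of smaller total weight in each direction, and the endpoint attaining the minimum on each edge. It shows that these smaller totals sum to at least \(c_0\varepsilon2^n/4\). Finally, in each direction scale down the weights of the other sign until the two totals are equal. \(\square\)

We now prove the upper bound. Boolean functions are the case \(r=2\).

**Theorem 4.2** For every \(0<\varepsilon<1\) and \(r\ge2\), unateness of functions with at most \(r\) distinct values has an \((\varepsilon,q)\)-test with one-sided error, where
\[
q=O\Big(\big((n/\varepsilon)^{2/3}+r\sqrt n/\varepsilon\big)\log^2n\Big).
\]

**Proof:** Let \(T_0=\lceil\sqrt n/\varepsilon\rceil\), \(T=T_0+\lceil(n/\varepsilon)^{2/3}\rceil\), and \(Q=(T+rT_0)\log^2n\). Consider the following three experiments.

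1. Query both endpoints of \(T\) uniformly random edges. Let \(U\) be the set of directions of the sensitive ones. Run Collect\((U,T)\).
2. Run Twins\((S)\) \(T_0\) times, each time with a new \(n^{-1/2}\)-random subset \(S\) of \([n]\). Let \(U\) be the set of directions of the reported edges. Run Collect\((U,T)\).
3. Choose one \(p\)-random subset \(S\) of \([n]\), where \(p=\min\{1,T/n\}\). Run Collect\((S,T)\) twice, independently.

An experiment *succeeds* if it finds an increasing edge and a decreasing edge of the same direction. This never happens for a unate function. We show that if \(f\) is \(\varepsilon\)-far from unate, then one of the experiments makes \(O(Q)\) queries in expectation and succeeds with probability \(\Omega(1)\). By Markov's inequality, it still succeeds with probability \(\Omega(1)\) when it is stopped after \(CQ\) queries, for a large constant \(C\). The test repeats each of the three stopped experiments a constant number of times, and rejects if one of them succeeds.

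So let \(f\) be \(\varepsilon\)-far from unate. Only the order of the values matters, so we may assume that they lie in \(\{0,\dots,r-1\}\). Call \(i\) *heavy* if \(I_i\ge1/T\), and *light* otherwise. In each direction, call the more frequent sign the *majority* sign and the other the *minority* sign, breaking ties arbitrarily.

By Lemma 3.2(3), if \(i\in U\) is heavy, then Collect\((U,T)\) reports a majority edge of direction \(i\) with probability at least \(\beta/4\). For the first two experiments it is therefore enough to find, before calling Collect, a minority edge of a heavy direction.

Take the weights of Lemma 4.1. At least one of the following three cases holds.

*Case 1: \(I([n])>2r\sqrt n\).* The first experiment makes \(O(Q)\) queries in expectation, since \(|U|\le T\). Let \(I_i'\) be the fraction of edges of direction \(i\) that are minority edges, and let \(\Delta_i=\mathbb E[f\mid x_i=1]-\mathbb E[f\mid x_i=0]\). By Parseval's identity, \(\sum_i\Delta_i^2\le4\operatorname{Var}(f)\le(r-1)^2\), and so \(\sum_i|\Delta_i|\le(r-1)\sqrt n\). Moreover,
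\[
|\Delta_i|\ge(I_i-I_i')-(r-1)I_i'=I_i-rI_i'.
\]
The light directions have total influence at most \(n/T\le\sqrt n\). Hence
\[
r\sum_{i\text{ heavy}}I_i'\ \ge\ 2r\sqrt n-\sqrt n-(r-1)\sqrt n=r\sqrt n.
\]
Thus a random edge is a minority edge of a heavy direction with probability at least \(1/\sqrt n\). Since \(T\ge\sqrt n\), the experiment succeeds with probability \(\Omega(1)\).

*Case 2: \(I([n])\le2r\sqrt n\) and \(\eta:=\sum_{i\text{ heavy}}h_i\ge c_0\varepsilon/4\).* In the second experiment \(\mathbb E[I(S)]\le2r\) and \(\mathbb E|U|\le2rT_0\), so it makes \(O(Q)\) queries in expectation.

Let \(\rho=n^{-1/2}\). Let \(u_i(x)\) be the weight of \(\{x,x^i\}\) if this is a minority edge of a heavy direction, and 0 otherwise. Let \(Y\) be the total weight of such edges reported in one of the \(T_0\) runs of Twins. By Lemma 3.1, \(\mathbb EY\ge\beta\rho\eta\).

We have \(Y\le\sum_{i\in S}u_i(x)\), where the center \(x\) is independent of \(S\). Since \(u_i(x)\le1\) and \(\sum_iu_i(x)\le\sqrt n\),
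\[
\mathbb E[Y^2]\le\rho\,\mathbb E\sum_iu_i(x)^2+\rho^2\,\mathbb E\Big(\sum_iu_i(x)\Big)^2\le\rho\eta+\rho^2\sqrt n\,\eta=2\rho\eta.
\]
So \(\Pr[Y>0]\ge\beta^2\rho\eta/2=\Omega(\varepsilon/\sqrt n)\). There are \(T_0\) independent runs, so the experiment succeeds with probability \(\Omega(1)\).

*Case 3: \(\sum_{i\text{ light}}h_i\ge c_0\varepsilon/4\).* The third experiment makes \(O(Q)\) queries in expectation, since \(\mathbb E|S|\le T\). From now on all indices range over the light directions only. Let \(h=(h_i)\) and \(B=T^2\|h\|^2\). By the Cauchy–Schwarz inequality and the choice of \(T\),
\[
pB\ \ge\ \frac{c_0^2}{16}\min\Big\{\frac{T^2\varepsilon^2}{n},\frac{T^3\varepsilon^2}{n^2}\Big\}\ \ge\ \frac{c_0^2}{16}. \tag{2}
\]

Let \(X_i^+\) be the weight of the increasing edge of direction \(i\) reported in the first run of Collect, or 0 if there is none. Define \(X_i^-\) in the same way, for decreasing edges and the second run. The experiment succeeds if \(Z=\sum_iX_i^+X_i^-\) is positive. Given any \(S\) containing \(i\), the variables \(X_i^+\) and \(X_i^-\) are independent. By Lemma 3.2(3), each has mean at least \(\beta Th_i/2\). Thus
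\[
\mathbb EZ\ge\beta^2pB/4. \tag{3}
\]

For a sign \(\sigma\), let \(w^\sigma(x)\) be the vector whose \(i\)-th entry is the weight of \(\{x,x^i\}\) if this edge has sign \(\sigma\), and 0 otherwise. Then \(\|w^\sigma(x)\|\le1\) and \(\mathbb E\,w^\sigma(x)=h\). Let \(A^\sigma\) be the sum of \(w^\sigma(x)\) over the \(T\) centers of the corresponding run. Then \(S\), \(A^+\) and \(A^-\) are independent, and \(X_i^\sigma\le\mathbf 1[i\in S]\,A_i^\sigma\). The matrix \(M^\sigma=\mathbb E[A^\sigma(A^\sigma)^{\top}]\) satisfies
\[
M^\sigma=T\,W^\sigma+T(T-1)\,hh^{\top},\qquad\text{where }W^\sigma=\mathbb E[w^\sigma(x)w^\sigma(x)^{\top}].
\]
Row \(i\) of \(W^\sigma\) has norm at most \(\mathbb E[w_i^\sigma(x)\|w^\sigma(x)\|]\le h_i\). Hence \(\|W^\sigma\|\le\|h\|\), and \(\|M^\sigma\|\le\sqrt B+B\). Also, \(h_i\le I_i<1/T\) gives \(M^\sigma_{ii}\le2Th_i\). Therefore
\[
\mathbb E[Z^2]\le p\sum_iM^+_{ii}M^-_{ii}+p^2\|M^+\|\|M^-\|\le4pB+p^2(\sqrt B+B)^2\le6pB+2(pB)^2.
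\]
Together with (2) and (3), this gives \(\Pr[Z>0]=\Omega(1)\). \(\square\)

## 5 The lower bound for unateness

In this section we show that both terms in Theorem 4.2 are needed for Boolean functions. Throughout, \(n\) is sufficiently large and \(\theta=1/\sqrt n\).

We begin with a random partition of the cube. Choose \(z\) uniformly among the strings in \(\{0,1,*\}^n\) that have between \(n/4\) and \(n/2\) stars. A uniform string has this property with probability \(1-o(1)\). So, up to an error \(o(1)\), we may treat the coordinates of \(z\) as independent.

Let \(K\) be the set of starred coordinates, \(\kappa=|K|\), and \(\bar a=(n-\kappa)/2\). Let \(a(x)\) be the number of \(i\notin K\) with \(x_i\ne z_i\). Choose \(N=\lceil(1-\theta)^{-\bar a}\rceil\) independent \(\theta\)-random subsets \(C_1,\dots,C_N\) of \([n]\setminus K\), called *terms*. A point \(x\) *satisfies* \(C_j\) if it agrees with \(z\) on \(C_j\). This happens with probability \((1-\theta)^{a(x)}\). Since \((1-\theta)^{\sqrt n}\ge1/4\),
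\[
N(1-\theta)^{a(x)}\le8\ \text{ if }a(x)\ge\bar a-\sqrt n,\qquad N(1-\theta)^{a(x)}\ge\tfrac14\ \text{ if }a(x)\le\bar a+\sqrt n. \tag{4}
\]

The *label* of \(x\) is \(\top\) if \(a(x)<\bar a-\sqrt n\) or \(x\) satisfies at least two terms. Otherwise the label is \(j\) if \(x\) satisfies \(C_j\), and \(\bot\) if \(x\) satisfies no term. Labels do not depend on the coordinates in \(K\).

Let \(0<\delta\le1/2\). Each term is independently *active* with probability \(\delta\), and each active term receives an independent uniform variable \(k_j\in K\). Given bits \(b_1,\dots,b_N\), define
\[
f(x)=\begin{cases}0&\text{if the label of }x\text{ is }\bot,\\ 1&\text{if it is }\top,\\ b_j&\text{if it is }j\text{ and }C_j\text{ is not active},\\ x_{k_j}\oplus b_j&\text{if it is }j\text{ and }C_j\text{ is active.}\end{cases}
\]
We use two distributions, which differ only in the choice of the bits.

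1. In \(\mathcal D^0\), all the bits \(b_j\) are independent and uniform.
2. In \(\mathcal D^1\), we choose a uniform \(s\in\{0,1\}^K\) and set \(b_j=s_{k_j}\) for the active terms. The other bits are independent and uniform.

Let \(c_1=4^{-10}\), \(\varepsilon_0=c_1/16\), and \(\delta=8\varepsilon/c_1\).

**Lemma 5.1** Every function drawn from \(\mathcal D^1\) is unate. If \(2^{-\sqrt n/10}\le\varepsilon\le\varepsilon_0\), then a function drawn from \(\mathcal D^0\) is \(\varepsilon\)-far from unate with probability at least \(c_1-o(1)\).

**Proof:** Change a coordinate \(i\notin K\) so that it agrees with \(z_i\). Then the label stays the same, or leaves \(\bot\), or becomes \(\top\). In each case \(f\) does not decrease. Under \(\mathcal D^1\), the sign of a sensitive edge of direction \(k\in K\) is determined by \(s_k\). This proves the first statement.

Fix \(z\). Let \(\mu_j\) be the fraction of points with label \(j\), and let \(\mu=\sum_{j=1}^N\mu_j\). By Chebyshev's inequality, at least \(3/4\) of the points have \(|a(x)-\bar a|\le\sqrt n\). For such a point put \(\pi=(1-\theta)^{a(x)}\), which is at most \(1/2\). By (4), the point satisfies exactly one term with probability
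\[
N\pi(1-\pi)^{N-1}\ge N\pi\,4^{-N\pi}\ge4^{-9}.
\]
So \(\mathbb E\mu\ge2c_1\). As \(\mu\le1\), we get \(\Pr[\mu\ge c_1]\ge c_1\).

Next, \(\mu_j\le2^{-|C_j|}\), \(N\le2e^{(\theta+\theta^2)\bar a}\), and \(n/4\le\bar a\le n/2\). Hence
\[
\mathbb E\sum_j\mu_j^2\le N(1-3\theta/4)^{2\bar a}\le4e^{-\sqrt n/8}.
\]
So with probability at least \(c_1-o(1)\), we have both \(\mu\ge c_1\) and \(\sum_j\mu_j^2\le e^{-\sqrt n/9}\). Fix terms for which this holds.

For \(k\in K\) and a bit \(b\), let \(V_{k,b}\) be the set of points labeled by an active term with \((k_j,b_j)=(k,b)\). Under \(\mathcal D^0\), its density has mean \(\nu=\delta\mu/(2\kappa)\) and variance at most \(\frac{\delta}{2\kappa}\sum_j\mu_j^2\). By Chebyshev's inequality and the union bound, all these densities are at least \(\nu/2\), except with probability \(O(n^2e^{-\sqrt n/9}/\delta)=o(1)\).

The sets \(V_{k,b}\) are pairwise disjoint. The set \(V_{k,0}\) is a union of increasing edges of direction \(k\), and \(V_{k,1}\) is a union of decreasing ones. For each \(k\), a unate function must therefore differ from \(f\) on at least half of one of these two sets. The distance is at least \(\kappa\nu/4=\delta\mu/8\ge\varepsilon\). \(\square\)

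Two queries with the same label can reveal the variable of their term only if they differ in it. Such pairs play the role that twins play in [CG04], and the next lemma bounds the number of coordinates that they can cover. For a set \(P\) of points, let \(D(P)\) be the set of coordinates on which the points of \(P\) do not all agree.

**Lemma 5.2** Fix a deterministic algorithm that makes \(q\ge n^{3/5}\) queries to a Boolean function. With probability \(1-o(1)\) over \(z\) and the terms, the following holds for every sequence of \(q\) answers. If \(P_j\) is the set of resulting queries that have label \(j\), then \(\sum_{j=1}^N|D(P_j)|\le49q^2\).

**Proof:** There are \(2^q\) answer sequences, and each determines a set of at most \(q\) queries. Call a subset \(P\) of such a set *wide* if \(|D(P)|\ge48q\). There are at most \(4^q\) wide sets. Fix a point \(x\) in each of them.

For a wide set \(P\) and independent coordinates of \(z\), the number of \(i\in D(P)\) with \(z_i=x_i\) is binomial with mean \(|D(P)|/3\). By the Chernoff bound, it is less than \(|D(P)|/6\) with probability at most \(e^{-|D(P)|/24}\le e^{-2q}\). So with probability \(1-o(1)\) this happens for no wide set. Fix such a \(z\).

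On each of these coordinates, \(x\) agrees with \(z\) and some other point of \(P\) does not. Thus a term satisfied by all of \(P\) must avoid a set of at least \(a(x)+|D(P)|/6\) coordinates outside \(K\). If \(a(x)<\bar a-\sqrt n\), then \(P\) cannot be one of the sets \(P_j\). Otherwise, by (4), a given term is satisfied by all of \(P\) with probability at most
\[
\frac8N\,e^{-|D(P)|/(6\sqrt n)}.
\]

Consider an answer sequence, and a family of disjoint wide subsets of its queries with \(\sum_P|D(P)|\ge q^2\). The terms are independent. So, summing over the assignments of distinct terms to the members of the family, the probability that all the members are among the sets \(P_j\) is at most \(8^qe^{-q^2/(6\sqrt n)}\). There are at most \(2^q(q+1)^q\) choices of the sequence and the family. Since \(q/\sqrt n\ge q^{1/6}\), the union bound gives \(o(1)\).

Hence, with probability \(1-o(1)\), the wide sets \(P_j\) contribute less than \(q^2\) for every answer sequence. The other sets \(P_j\) contribute at most \(48q^2\). \(\square\)

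We now prove the lower bound.

**Theorem 5.3** Let \(n\) be sufficiently large and \(2^{-\sqrt n/10}\le\varepsilon\le\varepsilon_0\). Every \((\varepsilon,q)\)-test for unateness of Boolean functions has
\[
q=\Omega\big((n/\varepsilon)^{2/3}+\sqrt n/\varepsilon\big).
\]

**Proof:** By a constant number of repetitions, we may assume that the test errs with probability at most \(c_1/4\). By adding queries we may assume that \(q\ge n^{3/5}\), since this is of smaller order than the claimed bound. By Lemma 5.1 and averaging, some deterministic algorithm with \(q\) queries distinguishes \(\mathcal D^0\) from \(\mathcal D^1\) with advantage \(c_1/2-o(1)\).

Fix \(z\) and terms that satisfy the conclusion of Lemma 5.2 for this algorithm. Let \(\Lambda=\min\{49q^2,qn\}\). We show that the statistical difference between the two distributions of query-answer histories is then at most \(256\,\delta^2q\Lambda/n^2\). This implies \(\varepsilon^2q\Lambda=\Omega(n^2)\). The bound \(\Lambda\le49q^2\) then gives \(q=\Omega((n/\varepsilon)^{2/3})\), and the bound \(\Lambda\le qn\) gives \(q=\Omega(\sqrt n/\varepsilon)\).

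At any time, let \(P_j\) be the set of queries made so far that have label \(j\), and let \(D_j=D(P_j)\cap K\). We always have \(\sum_j|D_j|\le\Lambda\). Call term \(j\) *seen* if \(P_j\ne\emptyset\), and *exposed* if it is active and \(k_j\in D_j\). We extend the history by recording \(k_j\) at the moment when term \(j\) becomes exposed. This can only increase the statistical difference.

Let \(\xi\) be the final number of exposed terms. A history has a *collision* if two exposed terms have the same variable.

Under \(\mathcal D^0\), the probability of a history is a product over the seen terms. For an exposed term the history determines \(k_j\) and \(b_j\), and the factor is \(\delta/(2\kappa)\). For an unexposed term all the answers equal one bit \(y_j\), and the factor is
\[
\frac{1-\delta}2+\frac{\delta(\kappa-|D_j|)}{2\kappa}=\frac{\kappa-\delta|D_j|}{2\kappa}.
\]
Consequently, given the history so far, a seen unexposed term is active with a given variable \(k\in K\setminus D_j\) with probability \(\delta/(\kappa-\delta|D_j|)\le2\delta/\kappa\).

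A query that adds \(t\) coordinates to \(D_j\) thus exposes term \(j\) with probability at most \(2\delta t/\kappa\). If \(t'\) of these coordinates are variables of previously exposed terms, the query creates a collision with probability at most \(2\delta t'/\kappa\). Over the whole run the numbers \(t\) sum to at most \(\Lambda\). The numbers \(t'\) sum to at most \(q\xi\), because each pair of a seen term and an exposed variable is counted at most once. So under \(\mathcal D^0\),
\[
\mathbb E\xi\le\frac{2\delta\Lambda}\kappa,\qquad\Pr[\text{collision}]\le\frac{2\delta q}\kappa\,\mathbb E\xi. \tag{5}
\]

Now fix a complete history that has positive probability under \(\mathcal D^0\) and has no collision. Under \(\mathcal D^1\) conditioned on \(s\), its probability is again a product over the seen terms. The factor of an exposed term is \(\delta/\kappa\) if \(s_{k_j}=b_j\), and 0 otherwise. For an unexposed term, let \(x\) be any point of \(P_j\). The factor is
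\[
\frac{1-\delta}2+\frac\delta\kappa\,\big|\{k\in K\setminus D_j:x_k\oplus s_k=y_j\}\big|=\frac{\kappa-\delta|D_j|}{2\kappa}\,(1+u_j),
\]
where
\[
u_j=\frac{\delta}{\kappa-\delta|D_j|}\sum_{k\in K\setminus D_j}(-1)^{x_k+s_k+y_j}.
\]
There is no collision, so the \(\xi\) conditions \(s_{k_j}=b_j\) hold together with probability \(2^{-\xi}\). This cancels the factor 2 gained by each exposed term. The ratio of the probability of the history under \(\mathcal D^1\) to its probability under \(\mathcal D^0\) is therefore \(\mathbb E_s\prod_j(1+u_j)\). Here the product is over the seen unexposed terms, and \(s\) is uniform subject to the \(\xi\) conditions.

For this distribution of \(s\) we have
\[
|u_j|\le\delta\le\tfrac12,\qquad|\mathbb E_su_j|\le\frac{2\delta\xi}\kappa,\qquad\operatorname{Var}_s(u_j)\le\frac{4\delta^2}\kappa.
\]
Since \(\ln(1+u)\ge u-u^2\) for \(|u|\le1/2\), it follows that
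\[
\mathbb E_s\ln(1+u_j)\ge-2|\mathbb E_su_j|-\operatorname{Var}_s(u_j)\ge-\frac{4\delta(\xi+\delta)}\kappa.
\]
At most \(q\) terms are seen. By Jensen's inequality, the ratio is at least
\[
\exp\big(-4\delta q(\xi+\delta)/\kappa\big)\ge1-4\delta q(\xi+\delta)/\kappa.
\]

The statistical difference is the expectation under \(\mathcal D^0\) of \(\max\{0,1-\text{ratio}\}\). By (5), and since \(\Lambda\ge\kappa\ge n/4\), it is at most
\[
\Pr[\text{collision}]+\frac{4\delta q(\mathbb E\xi+\delta)}\kappa\le\frac{12\delta^2q\Lambda}{\kappa^2}+\frac{4\delta^2q}\kappa\le\frac{256\,\delta^2q\Lambda}{n^2}.\qquad\square
\]

## 6 The bounds for juntas

In this section all functions are Boolean, \(2\le m<n\), and \(d=\min\{m,n-m\}\).

**Theorem 6.1** For every \(0<\varepsilon<1\), \(m\)-dependence has an \((\varepsilon,q)\)-test with one-sided error and \(q=O((m+d/\varepsilon)\log^2m)\).

**Proof:** If \(n>2m\), this follows from Theorem 2.4. So assume that \(n\le2m\), in which case \(d=n-m\). Run Collect\(([n],T)\) with \(T=\lceil d\ln(10n)/(\beta\varepsilon)\rceil\), and reject if more than \(m\) directions are reported. An \(m\)-dependent function is never rejected.

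Let \(f\) be \(\varepsilon\)-far from \(m\)-dependent, and let \(S\) be any set of \(d\) variables. Fixing the variables in \(S\) to random values gives an \(m\)-dependent function. By (1), its expected distance from \(f\) is at most \(I(S)\), and so \(I(S)\ge\varepsilon\). Hence fewer than \(d\) variables have influence below \(\varepsilon/d\), and at least \(m+1\) variables have influence at least \(\varepsilon/d\). By Lemma 3.2(2), all of the latter are reported with probability at least \(9/10\).

By Lemma 3.2(1), the expected number of queries is \(O((n+d/\varepsilon)\log^2n)\). If the run exceeds ten times this bound, we stop and accept. This adds at most \(1/10\) to the error. \(\square\)

**Theorem 6.2** Let \(m\) be sufficiently large and \(2^{-m/4}\le\varepsilon\le1/128\). Every \((\varepsilon,q)\)-test for \(m\)-dependence has \(q=\Omega(m+d/(\varepsilon\log2d))\).

**Proof:** The term \(m\) is given by Theorem 2.4. For the other term, assume that the test errs with probability at most \(1/10\), and let \(\delta=16\varepsilon\).

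Suppose first that \(d\) is large enough for Theorem 2.5, and let \(\pi\) be a distribution as in that theorem. We use \(m-\lfloor5d/8\rfloor\) address variables \(y\) and \(d\) data variables \(x\), which is at most \(n\) variables in all. Each address \(y\) is independently active with probability \(\delta\), and an active address receives an independent sample \(k_y\) from \(\pi\). Let \(f(y,x)\) be the parity of \(y\), to which we add \(x_{k_y}\) modulo 2 if \(y\) is active.

If \(\pi\) has support size at most \(5d/8\), then \(f\) is \(m\)-dependent. Suppose that the support size is at least \(7d/8\). Each element of the support is received by at least \(2^{m/8}/m\) addresses in expectation. By the Chernoff bound, with probability \(1-o(1)\) each such element is received by at least a \(\delta/(2d)\) fraction of the addresses, and at most \(1/4\) of the addresses are active.

Assume that this holds, and let \(g\) be \(m\)-dependent. Every address variable has influence at least \(1/2\) on \(f\), so if \(g\) ignores one of them, then it is \(1/4\)-far from \(f\). Otherwise \(g\) ignores at least \(d/4\) data variables in the support of \(\pi\). It then errs on half of the points of every address that received one of these variables. Its distance from \(f\) is at least \(\frac d4\cdot\frac\delta{2d}\cdot\frac12=\varepsilon\).

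We can simulate the test on \(f\) by drawing a sample from \(\pi\) whenever a new active address is queried. With probability at least \(9/10\) this takes at most \(10\delta q\) samples. By Theorem 2.5, \(\delta q=\Omega(d/\log d)\).

If \(d\) is bounded by a constant, use \(m\) address variables and one data variable, which all the active addresses receive. By the same argument, \(f\) is \(\varepsilon\)-far from \(m\)-dependent with probability \(1-o(1)\). The test can distinguish \(f\) from the parity of \(y\) only by querying an active address, which has probability at most \(\delta q\). So \(q=\Omega(1/\varepsilon)\). \(\square\)

## 7 Concluding Remarks

We have determined, up to logarithmic factors and in the stated ranges of \(\varepsilon\), the adaptive query complexity of testing Boolean functions for unateness and for \(m\)-dependence. The lower bound of [CG04] shows that a tester may have to pay one query for each direction that it examines. Lemma 3.2 is a converse of sorts: apart from logarithmic factors and one shared term \(1/\tau\), that price suffices to find every variable of influence at least \(\tau\).

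The unateness proof is short because Lemma 3.1 has no exceptional edges. First moments can be computed edge by edge, and second moments can be bounded using only the centers, so the adaptive choices of the tester need no further analysis.

The remaining logarithmic factors are open. So is the complexity of testing unateness for \(\varepsilon<2^{-\sqrt n/10}\), and for functions with many values, where we do not know whether the factor \(r\) in Theorem 4.2 is optimal.
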